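# Limits of the augmenting technique for the integer capacity-cover polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mazur and Hall obtained facets of the integer capacity-cover polyhedron by coefficient reduction and by augmenting facets of knapsack-cover polyhedra, and asked whether these describe the polyhedron. We measure how far they, and much larger families, fall short. The *gap* of a relaxation is the factor by which its capacity variables must be scaled to reach the polyhedron. With an unrestricted number of capacity types, the Mazur–Hall inequalities have worst-case gap exactly 2, as does coefficient reduction alone. Augmenting all valid knapsack-cover inequalities lowers the gap to at most $3/2$.

Bringing the gap close to 1 requires large coefficients. With $m$ customers and three capacity types, the valid inequalities whose positive customer coefficients lie within a factor $o(m)$ of each other can leave a gap of $20/19-o(1)$. If these coefficients may take $d$ values lying within a factor $K$, the worst-case gap over all capacity vectors is
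$$1+\Theta\big(\min\{1,\,m/K\}+\min\{1/d,\ \log(m/d)/d^2\}\big)$$
for $d\le cm$ and $K\le 2^{cm}$, where $c>0$ is an absolute constant.

## 1 Introduction

Let $m$ and $C_1,\dots,C_t$ be positive integers. Our subject is the *integer capacity-cover polyhedron*
$$P_{CC}(m):=\operatorname{conv}\Big\{(x,y)\in\{0,1\}^m\times\mathbb Z_+^t:\ \sum_{i=1}^m x_i\le\sum_{k=1}^t C_ky_k\Big\}.$$
Here $x_i$ records whether customer $i$ is served, and $y_k$ counts the installed items of capacity type $k$.

Mazur & Hall [10] gave two families of valid inequalities, indexed by nonempty sets $I$ of customers. The *coefficient reduction (CR) inequalities* are
$$\sum_{i\in I}x_i\le\sum_k\min\{C_k,|I|\}\,y_k .$$
The *augmented knapsack-cover (AKC) inequalities* are
$$\sum_{i\in I}x_i\le |I|+\rho\Big(\sum_k\alpha_ky_k-\beta\Big),$$
where $\sum_k\alpha_ky_k\ge\beta$ is valid for
$$P_{KC}(|I|):=\operatorname{conv}\Big\{y\in\mathbb Z^t_+:\sum_kC_ky_k\ge|I|\Big\}$$
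and $\rho\ge0$ is small enough to preserve validity. They construct facets of $P_{CC}(m)$ by augmenting facets of $P_{KC}(|I|)$, and they close by asking whether the CR, AKC and trivial facets form a complete description.

We study a quantitative form of this question. The *gap* of a relaxation $R\subseteq[0,1]^m\times\mathbb R^t_+$ is
$$\gamma(R):=\inf\{\lambda\ge1:\ (x,\lambda y)\in P_{CC}(m)\text{ for all }(x,y)\in R\}.$$
Let $R_{MH}$ be the relaxation given by all CR inequalities and all AKC inequalities built from nontrivial facets of the polyhedra $P_{KC}(|I|)$.

To describe larger families, write an arbitrary inequality as
$$\sum_{i=1}^m\pi_i(1-x_i)+\sum_{k=1}^t\alpha_ky_k\ge\beta. \tag{1}$$
For positive integers $d$ and $K$, let $R(d,K)$ be the relaxation given by *all* valid inequalities (1) whose positive $\pi_i$ take at most $d$ values and lie within a factor $K$ of each other. The coefficients $\alpha$ and $\beta$ are unrestricted. Taking $d=m$ or $K=\infty$ removes the corresponding restriction.

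A valid inequality (1) in which $\pi$ is the incidence vector of $I$ is an AKC inequality with $\rho=1$. Thus $R(1,1)$ is the result of augmenting every valid knapsack-cover inequality. Let $\Gamma(m,d,K)$ be the supremum of $\gamma(R(d,K))$ over all $t$ and all capacities.

We prove the following.

- The supremum of $\gamma(R_{MH})$ over all instances is 2, whereas $\gamma(R(1,1))\le3/2$ (Theorems 1 and 3).
- If $K=o(m)$, then $R(m,K)$ can have gap at least $20/19-o(1)$ with only three capacity types (Theorem 4).
- For an absolute constant $c>0$, and all $d\le cm$ and $K\le2^{cm}$,
$$\Gamma(m,d,K)-1=\Theta\Big(\min\Big\{1,\frac mK\Big\}+\min\Big\{\frac1d,\frac{\log(m/d)}{d^2}\Big\}\Big). \tag{2}$$

The last statement is our main result (Theorem 7). Its ranges are of the right order, since $R(m,2\cdot6^m)=P_{CC}(m)$ (Proposition 3).

### 1.1 Overview and placement

Relaxing $x$ to $[0,1]^m$ does not change $P_{CC}(m)$, so after complementing $x$ it is the hull of a *continuous knapsack set*. Magnanti, Mirchandani & Vachani [8] described the hull for one capacity type. Wolsey & Yaman [12] did so for divisible capacities, and Chen & Dai [3] gave combinatorial separation algorithms for that case.

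The closest work is that of Dash, Günlük & Wolsey [4]. They show that a facet has at most $2^t-t$ distinct nonzero coefficients on the continuous variables. For $t=2$ it has only one, and the hull follows from the descriptions of Agra & Constantino [1]. For $t=3$ they give an example in which different values occur. In our notation, $R(1,1)=P_{CC}(m)$ if $t\le2$ or the capacities are divisible.

These results concern exact descriptions, and do not say whether facets with unequal coefficients matter to the strength of a relaxation. Theorem 4 shows that, already for $t=3$, even a close approximation needs coefficient ratios that grow linearly with $m$.

Comparing families of inequalities by a worst-case ratio follows Goemans [6]; see Shim, Chopra & Cao [11] for master knapsack facets. Faenza, Malinović, Mastrolilli & Svensson [5] showed that inequalities of bounded pitch leave an unbounded gap for the binary min-knapsack problem. Our capacity variables have no upper bounds, so the gap is at most 2 once coefficients are reduced. This is a form of a familiar rounding bound for covering problems; see Bodur *et al.* [2].

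We borrow two other standard ideas. One is the approximation of a concave function by tangents, as in Magnanti & Stratila [9]. The other is the subadditive description of valid inequalities, which goes back to Gomory [7].

### 1.2 Some notation

We write $[n]=\{1,\dots,n\}$ and $\mathbf e_k$ for a unit vector. Juxtaposition of vectors denotes the inner product, and logarithms have base 2. A *pattern* is a vector $y\in\mathbb Z_+^t$, and its *capacity* is $Cy$.

Adding customers cannot decrease the gap of $R(d,K)$, since a point remains in the relaxation when $x$ is padded with zeros. A lower bound for $m$ customers may therefore be proved with fewer.

## 2 Valid inequalities and their profiles

If (1) is valid then $\alpha\ge0$. We may also assume $\pi\ge0$. Indeed, in the form $\pi x\le\pi_0+\alpha y$, replacing the negative entries of $\pi$ by zero gives a stronger inequality, which is valid because decreasing $x$ preserves feasibility.

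All our relaxations are symmetric in the customers. We therefore consider only points with $x_1\ge\dots\ge x_m$. By the rearrangement inequality, such a point need only be tested against inequalities with $\pi_1\ge\dots\ge\pi_m$.

A sorted $x\in[0,1]^m$ corresponds to a random variable $B\in\{0,\dots,m\}$ with $\Pr(B\ge i)=x_i$, and we write $x=x^B$.

A *profile* is a concave nondecreasing function on $[0,\infty)$ that is linear between consecutive integers and constant on $[m,\infty)$. A sorted inequality (1) corresponds to the pair $(h,\alpha)$, where $h$ is the profile with $h(m)=\beta$ and $h(i)-h(i-1)=\pi_i$.

**Proposition 1** *Let $h$ be a profile and let $\alpha\ge0$.*

1. *The pair $(h,\alpha)$ is valid if and only if $h(Cy)\le\alpha y$ for every pattern $y$.*
2. *At the point $(x^B,\bar y)$ the inequality reads $\mathbb E\,h(B)\le\alpha\bar y$.*
3. *If $\bar y$ is the average of patterns $y^1,\dots,y^N$ and $\frac1N\sum_l h(Cy^l)\ge\mathbb E\,h(B)$, then $(x^B,\bar y)$ satisfies every valid inequality with profile $h$.*
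4. *If $(x^B,\bar y)\in R$ violates a valid pair $(h,\alpha)$ by $\delta>0$, then*
$$\gamma(R)\ge\frac{\mathbb E\,h(B)}{\alpha\bar y}\ge1+\frac{\delta}{h(m)}.$$

**Proof.** For a fixed pattern $y$, the left side of (1) is smallest when the first $\min\{Cy,m\}$ customers are served. This gives part 1. Part 2 follows from $\mathbb E\,h(B)=h(0)+\pi x^B$, and part 3 follows from parts 1 and 2. For part 4, apply part 2 to $(x^B,\lambda\bar y)$ and use $\alpha\bar y\le\mathbb E\,h(B)\le h(m)$. ■

The CR inequalities say that $\mathbb E\min\{B,r\}\le\sum_k\min\{C_k,r\}\bar y_k$ for $r\in[m]$. Taking nonnegative combinations, they imply
$$\mathbb E\,g(B)\le\sum_kg(C_k)\bar y_k\quad\text{for every concave nondecreasing $g$ with $g(0)=0$.} \tag{3}$$

## 3 Upper bounds on the gap

### 3.1 Coefficient reduction inequalities

We first split off a part of a valid inequality that (3) already implies.

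**Proposition 2** *Let $(h,\alpha)$ be valid, with $h(0)<0<h(m)$. There are a number $s\in(0,m)$ and profiles $f,g$ with $h=f+g$ and $g(0)=0$, such that $\theta:=f(s)$ and $\alpha'_k:=\alpha_k-g(C_k)$ satisfy:*

1. *$\theta\ge0$, $\ f(b)=2\theta$ for $b\ge2s$, and $f(b)\le\theta b/s$ for $b\le s$;*
2. *$\alpha'y\ge\max\{f(Cy),\ \theta\min\{Cy/s,2\}\}$ for every pattern $y$.*

**Proof.** The function $h(2b)-2h(b)$ is positive at $0$ and negative at $m$. Let $s\in(0,m)$ be a zero, and let $\tau$ be the right derivative of $h$ at $2s$. Let $g$ have slopes $\min\{\pi_i,\tau\}$ and $g(0)=0$, and put $f=h-g$.

Both functions are profiles, $g$ is linear on $[0,2s]$, and $f$ is constant on $[2s,\infty)$. Hence $f(2s)=2f(s)$, and monotonicity gives $\theta\ge0$. By concavity, $f(b)\ge\theta b/s$ on $[s,2s]$ and $f(b)\le\theta b/s$ on $[0,s]$. This proves part 1.

We claim that $\alpha'_k\ge\theta\min\{C_k/s,2\}$. If $C_k\ge s$, this follows from $\alpha'_k\ge f(C_k)$. Otherwise choose an integer $n$ with $nC_k\in[s,2s]$. Then
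$$n\alpha_k\ge h(nC_k)\ge n\theta C_k/s+ng(C_k),$$
which proves the claim. Summing over items gives $\alpha'y\ge\theta\min\{Cy/s,2\}$.

If $Cy\ge2s$, this lower bound equals $f(Cy)$. If $Cy\le2s$, linearity of $g$ gives $\alpha'y=\alpha y-g(Cy)\ge f(Cy)$. ■

Suppose that the points of $R$ satisfy the CR inequalities, and let $\lambda\ge1$. To prove $\gamma(R)\le\lambda$, we must show $\mathbb E\,h(B)\le\lambda\alpha\bar y$ for all $(x^B,\bar y)\in R$ and all valid $(h,\alpha)$.

This is trivial if $h(m)\le0$. If $h(0)=0$, it follows from (3) and $\alpha_k\ge h(C_k)$. In the remaining case, Proposition 2 and (3) reduce it to
$$\mathbb E\,f(B)\le\lambda\alpha'\bar y. \tag{4}$$
Inequality (4) is trivial if $\theta=0$, so we scale to $\theta=1$.

Now $f(b)\le2\min\{b/s,1\}$, so (3) gives (4) with $\lambda=2$. Thus *the CR inequalities alone have gap at most 2*.

### 3.2 Inequalities with few distinct coefficients

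For positive integers $\Delta_1,\dots,\Delta_N$, put
$$W(\Delta):=\sum_{1\le j\le i\le N}\frac{\Delta_j}{\Delta_i}.$$
This sum governs both the next theorem and its converse in Section 4.5.

**Theorem 1** *For $1\le d\le m$,*
$$\Gamma(m,d,\infty)\le1+\min\Big\{\frac1{d+1},\ \frac{16\lceil\log(2m/d)\rceil}{d^2}\Big\}.$$
*In particular, $\gamma(R(1,1))\le3/2$.*

**Proof.** Let $W^*$ be the minimum of $W(\Delta)$ over sequences of $d$ positive integers with sum at most $m$. The diagonal terms give $W^*\ge d$.

In any such sequence, at least $d/2$ entries are less than $2m/d$. They lie in $q=\lceil\log(2m/d)\rceil$ intervals of the form $[2^a,2^{a+1})$. By Cauchy–Schwarz, at least $d^2/(8q)$ pairs $j\le i$ have both entries in the same interval. Each such pair contributes at least $1/2$, so $W^*\ge d^2/(16q)$.

It therefore suffices to prove (4) with $\lambda=1+\varepsilon$, where $\varepsilon=1/(1+W^*)$.

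*(a) A sequence of tangents.* We construct affine functions $L_j\ge f$, of slope $\sigma_j$, that touch $f$ at integers $z_j$. Start with $L_0\equiv2$ and $z_0=m$. The set
$$I_j:=\{b\ge0:L_j(b)\le f(b)+\varepsilon\}$$
is an interval containing $z_j$. If $s\in I_j$, stop.

Otherwise $I_j$ lies to the right of $s$. This is clear for $j=0$, and for $j\ge1$ it holds because $I_j$ meets $I_{j-1}$ in the point $v_j$ defined next. Let $v_{j+1}$ be the least integer in $I_j$. Let $L_{j+1}$ be the steepest line through $(v_{j+1},L_j(v_{j+1}))$ that is at least $f$ on $[0,v_{j+1}]$.

This line touches $f$ at an integer $z_{j+1}<v_{j+1}\le z_j$, and $L_j(z_{j+1})-f(z_{j+1})>\varepsilon$. In particular $\sigma_{j+1}>\sigma_j$, so $L_{j+1}\ge f$ everywhere. With $n_j=z_j-z_{j+1}$ we obtain
$$(\sigma_{j+1}-\sigma_j)n_j>\varepsilon,\qquad f(z_j)-f(z_{j+1})>\sigma_jn_j+\varepsilon\ge\varepsilon\sum_{i=0}^j\frac{n_j}{n_i}. \tag{5}$$

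*(b) The construction stops at some $j\le d$.* If not, then $z_d>s$ and $f(z_d)\ge L_d(s)>1+\varepsilon$. Summing (5) over $j<d$ gives
$$1-\varepsilon>f(z_0)-f(z_d)>\varepsilon\,W(n_{d-1},\dots,n_0)\ge\varepsilon W^*,$$
contrary to the choice of $\varepsilon$.

*(c) Proof of (4).* Let $j$ be the stopping index and put $\tilde f=\min\{L_0,\dots,L_j\}$. This is a profile with at most $d$ positive slopes, since its breakpoints are among the integers $v_1\ge\dots\ge v_j>s$. It satisfies $\tilde f\ge f$ everywhere. On $[s,\infty)$ the line $L_i$ is used only within $I_i$, so there $\tilde f\le f+\varepsilon\le\lambda f$. On $[0,s]$ it equals $L_j$.

If $L_j(0)\le0$, then $\tilde f(b)\le\lambda b/s$ on $[0,s]$. By Proposition 2 the pair $(\tilde f,\lambda\alpha')$ is valid. It therefore holds on $R(d,\infty)$, which gives (4).

If $L_j(0)>0$, then $L_j(s)\le\lambda$ gives $f(b)\le L_j(b)\le\lambda b/s$ for $b\ge s$. Hence $f(b)\le\lambda\min\{b/s,2\}$ for all $b$, and (3) gives (4). ■

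### 3.3 Inequalities with small coefficients

**Theorem 2** *For all positive integers $m,d,K$,*
$$\Gamma(m,d,K)\le(1+2m/K)\,\Gamma(m,d,\infty).$$

**Proof.** Take a valid inequality (1) with $\pi\ge0$, $\beta>0$ and at most $d$ positive values in $\pi$. Replacing $\pi_i$ by $\min\{\pi_i,\beta\}$ strengthens it and preserves validity, so assume $\pi_i\le\beta$. Round each $\pi_i$ up to a multiple $\pi'_i$ of $\beta/K$. The positive entries of $\pi'$ take at most $d$ values and lie within a factor $K$.

Serving all customers with type $k$ shows that $\alpha_k\lceil m/C_k\rceil\ge\beta$. Hence $\beta\min\{C_k,m\}\le2m\alpha_k$. By the CR inequality for $I=[m]$, every point of $P_{CC}(m)$ satisfies
$$\pi'x\le\pi x+\frac\beta K\sum_ix_i\le\sum_i\pi_i-\beta+\Big(1+\frac{2m}K\Big)\alpha y .$$
The inequality between the outer terms therefore holds on $R(d,K)$. Since $\pi\le\pi'$, we conclude that $(x,y)\in R(d,K)$ implies $(x,(1+2m/K)y)\in R(d,\infty)$. ■

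**Proposition 3** *For all capacities, $R(m,2\cdot6^m)=P_{CC}(m)$.*

**Proof.** Consider the pairs $(h,F)$ in which $h$ is a profile with $h(0)\le0$ and $F:[m]\to\mathbb R_+$ satisfies
$$h(b)\le F(b),\qquad F(\min\{a+b,m\})\le F(a)+F(b)\qquad(a,b\in[m]).$$
Each such pair gives a valid inequality with $\alpha_k=F(\min\{C_k,m\})$. Every valid $(h,\alpha)$ is dominated by one of these: take $F(b)=\min\{\alpha y:y\in\mathbb Z^t_+,\ Cy\ge b\}$.

The pairs form a pointed cone in $\mathbb R^{2m+1}$, defined by integer rows of norm at most $\sqrt6$. By Cramer's rule and Hadamard's inequality, its extreme rays have integer generators with entries at most $6^m$ in absolute value. Their slopes $\pi_i$ are integers in $[0,2\cdot6^m]$. ■

## 4 Lower bounds on the gap

### 4.1 Augmented knapsack-cover facets

**Theorem 3** *Every instance has $\gamma(R_{MH})\le2$. If $n\ge t$, $m=n+t$ and $C_k=n+k-1$ for $k\in[t]$, then*
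$$\gamma(R_{MH})\ge\frac{2(n+1)}{n+t}-\frac1t .$$
*Hence the supremum of the gap is at least $2-1/t$ with $t$ types, and is exactly 2 over all $t$.*

**Proof.** The upper bound was proved in Section 3.1. For the lower bound, let $\bar x_i=n/(n+1)$ for all $i$, and let $\bar y=\frac m{n+1}\mathbf e_1$. This point satisfies the CR inequalities, because $\bar y_1\ge1$ and $\sum_i\bar x_i=C_1\bar y_1$.

Let $r=|I|$. Any two items cover $r$, so a pattern covers $r$ exactly when
$$\sum_{k:\,C_k<r}y_k+2\sum_{k:\,C_k\ge r}y_k\ge2. \tag{6}$$
Together with $y\ge0$, this defines an integral polyhedron. Thus (6) is the only nontrivial facet of $P_{KC}(r)$.

If $r\le n$, then $\bar y$ satisfies (6), so the AKC inequality holds. If $r>n$, some type has capacity $r-1$, which forces $\rho\le1$. The right side of the AKC inequality at $\bar y$ is then at least $r-1\ge rn/(n+1)$. Hence $(\bar x,\bar y)\in R_{MH}$.

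On the other hand,
$$\sum_i(1-x_i)+\sum_k(C_k-n+t)y_k\ge2t \tag{7}$$
is valid. With no items, the first sum is $m\ge2t$. With one item of type $k$, it is at least $m-C_k$. With two or more items, the second sum is at least $2t$. At $(\bar x,\lambda\bar y)$, inequality (7) reads $\frac m{n+1}(1+\lambda t)\ge2t$, which is the stated bound. ■

**Example.** Let $C=(3,4)$ and $m=5$. The point with all $x_i=3/4$ and $y=(5/4,0)$ lies in $R_{MH}$, but violates the valid inequality $\sum_ix_i\le1+2y_1+3y_2$. ■

Inequality (7) is itself an AKC inequality, although for $t\ge2$ it is not built from a knapsack-cover facet. The next construction answers the question of [10] in the negative even when all such inequalities are admitted.

### 4.2 A motivating example with three capacity types

We shall pack the same items in two ways. One packing suits the profiles that become flat early. The other suits all remaining profiles, unless they charge heavily for one missing unit of capacity.

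**Proposition 4** *Let $b_0,\Delta$ be positive integers with $b_0+\Delta\le m$. Suppose two lists of $N$ patterns have the same average $\bar y$, and that:*

- *in the first list, every capacity is at least $b_0$, and at least $p$ capacities are at least $b_0+\Delta$;*
- *in the second list, $p$ capacities equal $m$, one equals $b_0-1$, and the rest are at least $b_0$.*

*Let $K/\Delta\le r\le p$. Let $B=m$ with probability $(p-r)/N$, and $B=b_0$ otherwise. Then $(x^B,\bar y)\in R(m,K)$.*

**Proof.** Let $h$ be a profile whose positive slopes lie within a factor $K$. We apply part 3 of Proposition 1. If $h$ is constant on $[b_0+\Delta,\infty)$, the first list has average $h$-value at least $\mathbb E\,h(B)$.

Otherwise $\pi_i>0$ for all $i\le b_0+\Delta$, and so $h(m)-h(b_0)\ge\Delta\pi_{b_0}/K$. The total $h$-value of the second list then exceeds $N\,\mathbb E\,h(B)$ by at least
$$r\,\big(h(m)-h(b_0)\big)-\pi_{b_0}\ge0 .$$
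■

**Theorem 4** *Let $n,\Delta$ be positive integers, let $K\le2\Delta$, and take*
$$C=(2n+\Delta,\ 3n+\Delta,\ 6n+2\Delta-1),\qquad m=7n+3\Delta .$$
*Then*
$$\gamma(R(m,K))\ge\frac{20n+8\Delta-K(n+\Delta)/\Delta}{19n+8\Delta}.$$
*Consequently, if $m\to\infty$ and $K=o(m)$, there are instances with three types and gap at least $20/19-o(1)$.*

**Proof.** Put $b_0=6n+2\Delta$. The lists
$$2\mathbf e_2,\quad3\mathbf e_1,\quad\mathbf e_1+\mathbf e_3\qquad\text{and}\qquad\mathbf e_3,\quad2\mathbf e_1+\mathbf e_2,\quad2\mathbf e_1+\mathbf e_2$$
both have average $\bar y=(4,2,1)/3$. They satisfy Proposition 4 with $p=2$, and we take $r=K/\Delta$.

Let
$$h(b)=\min\{b,\ m,\ b_0+n(b-b_0)\},\qquad\alpha=(C_1,\ C_2,\ C_1+C_2).$$
We check that this pair is valid. If $y_3=0$, then $\alpha y=Cy\ge h(Cy)$. If $y=\mathbf e_3$, then $\alpha y=5n+2\Delta=h(C_3)$. Every other pattern has $\alpha y\ge2C_1+C_2=m$.

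Now $3\alpha\bar y=19n+8\Delta$ and $3\,\mathbb E\,h(B)=20n+8\Delta-r(n+\Delta)$, so Proposition 1 gives the bound. For the last assertion, take $\Delta=\lceil\sqrt{Km}\,\rceil$ and $n=\lfloor(m-3\Delta)/7\rfloor$, and add customers as needed. ■

**Example.** For $n=\Delta=10$ we have $C=(30,40,79)$ and $m=100$. The inequality used in the proof is
$$10\sum_{i\le80}(1-x_i)+\sum_{i>80}(1-x_i)+30y_1+40y_2+70y_3\ge100 .$$
It is not implied by the valid inequalities with coefficient ratio at most 4. ■

### 4.3 Capacities on two scales

The two remaining constructions give each type a large *weight*, which restricts how items can be combined, and a small *offset*.

**Proposition 5** *Let $S$ and all $w_k$ be positive integers, and let $u_k$ be integers with $|u_k|\le Sw_k$. Put*
$$C_k=61Sw_k+u_k,\qquad b_0=61^2S,$$
*and let $m\ge b_0$. Let $\eta$ be concave and nondecreasing on $[0,\infty)$, with integer breakpoints, and constant on $[m-b_0,\infty)$. Suppose that $V>0$ and $\phi\in\mathbb R^t$ satisfy $\eta\le V$, $\ \phi_k\ge-Vw_k$ for all $k$, and*
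$$\phi y\ge\eta(uy)\quad\text{for every pattern with $wy=61$ and $uy\ge0$.} \tag{8}$$
*Then there is a valid pair $(h,\alpha)$ with $\alpha=63Vw+\phi$ such that*
$$h(b)=3843V+\eta(b-b_0)\ \text{ for }b\ge b_0,\qquad h(b_0-1)\le0,\qquad h(m)\le3844V.$$

**Proof.** Extend $h$ linearly to $[0,b_0]$, with a slope large enough that $h$ is concave and $h(b_0-1)\le0$. Since $\alpha\ge62Vw\ge0$, only patterns with $Cy\ge b_0$ need checking. These have $wy\ge61$, because $wy\le60$ gives $Cy\le60\cdot62S<b_0$.

If $wy=61$, then $uy=Cy-b_0\ge0$ and (8) applies. If $wy\ge62$, then $\alpha y\ge62^2V=3844V\ge h(m)$. ■

We use six kinds of types, and identify a type with its unit vector.

| kind | $\mathsf A$ | $\mathsf H$ | $\mathsf P$ | $\mathsf Q$ | $\mathsf G$ | $\mathsf E$ |
|---|---|---|---|---|---|---|
| weight | 21 | 25 | 20 | 14 | 12 | 6 |

A *block* is one item of kind $\mathsf G$ or two of kind $\mathsf E$.

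A pattern of weight 61 contains an odd number of items of kinds $\mathsf A$ and $\mathsf H$, and hence exactly one. Its other items weigh $14i+6j$, where $i=\#\mathsf P+\#\mathsf Q$ and $j=\#\mathsf P+\#\mathsf E+2\#\mathsf G$. This equals 40 only for $(i,j)=(2,2)$, and 36 only for $(i,j)=(0,6)$. So every pattern of weight 61 has one of the forms
$$\mathsf A+2\mathsf P,\qquad\mathsf A+\mathsf P+\mathsf Q+\mathsf E,\qquad\mathsf A+2\mathsf Q+\text{a block},\qquad\mathsf H+\text{three blocks}. \tag{9}$$

### 4.4 The size of the coefficients

In Theorem 4, one missing unit of capacity pays for one repacking. We now insert a chain of exchanges, so that one missing unit pays for exponentially many.

**Theorem 5** *There is an absolute constant $c>0$ such that, for $m\ge1/c$ and $1\le K\le2^{cm}$,*
$$\Gamma(m,m,K)\ge1+c\min\{1,m/K\}.$$

**Proof.** Put $\Delta=\lfloor m/3724\rfloor$. Let $L$ be the least power of two that is at least $8\max\{1,K/\Delta\}$, and put $n=2\log L$. If $c$ is small, then $\Delta\ge16$ and $n\le8+2\log K\le\Delta$.

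We use Proposition 5 with $S=\Delta$. After discarding customers we may assume $m=b_0+2\Delta+2$.

*(a) The types.* For $0\le j\le n$, put $\omega_j=2^{\lfloor j/2\rfloor}$. Let $s_j=2$ for even $j$ and $s_j=1$ for odd $j$. For $j<n$, put $\mu_j=\lceil s_{j+1}/s_j\rceil$. Then $\omega_{j+1}=\mu_j\omega_j$ and $\omega_n=L$.

Define $g_0=0$ and $g_j=g_{j-1}+\omega_1+\dots+\omega_j$. Since $\omega_1+\dots+\omega_j\le4\omega_j$, we have $g_n\le16L$. The types, their offsets $u$ and an auxiliary vector $\psi$ are as follows.

| type | $u$ | $\psi$ |
|---|---|---|
| $\mathsf A$ | $\Delta$ | $0$ |
| $\mathsf P$ | $0$ | $0$ |
| $\mathsf Q$ | $\Delta+1$ | $-1/2$ |
| $\mathsf E$ | $1$ | $1/2$ |
| $\mathsf G_j\ \ (0\le j\le n)$ | $6j$ | $g_j$ |
| $\mathsf G'_j\ \ (1\le j\le n)$ | $6j+s_j$ | $g_j+\omega_j$ |
| $\mathsf H_j\ \ (0\le j<n)$ | $-(18j+6+s_{j+1})$ | $-(2g_j+g_{j+1}+\omega_{j+1})$ |

Both $\mathsf G_j$ and $\mathsf G'_j$ are of kind $\mathsf G$. We write $\mathsf G'_0$ for the block $2\mathsf E$, which obeys the same formulas as the other $\mathsf G'_j$. Let
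$$\phi=u+\Delta\psi,\qquad\eta(b)=\min\{b,\,2\Delta+2\},\qquad V=3L\Delta .$$
Since $n\le\Delta$, we have $|u_k|\le\Delta w_k$. The only negative entries of $\phi$ are $\phi(\mathsf H_j)\ge-18\Delta-49L\Delta\ge-25V$. Also $\eta\le V$.

*(b) Condition (8).* The first two forms in (9) have $\psi y=0$, so $\phi y=uy\ge\eta(uy)$. The third has $\phi y\ge\phi(\mathsf A+2\mathsf Q)=2\Delta+2$. For the fourth, it suffices to show that $uy\ge0$ implies $\psi y\ge0$.

Let the pattern contain $\mathsf H_j$ and blocks with indices $i_1,i_2,i_3$. The condition $uy\ge0$ forces $i_1+i_2+i_3\ge3j+1$. The line through $(j,g_j)$ and $(j+1,g_{j+1})$ has slope at least $\omega_{j+1}$, and it lies at least $\omega_{j+1}$ below every other point $(i,g_i)$. Therefore
$$g_{i_1}+g_{i_2}+g_{i_3}\ge2g_j+g_{j+1}+\omega_{j+1}$$
unless the indices are $j,j,j+1$.

In that remaining case, $uy\ge0$ requires that the block of index $j+1$ be primed, or that at least $\mu_j$ of the other two be primed. Either alternative adds at least $\omega_{j+1}$ to $\psi y$. Thus $\psi y\ge0$ in all cases.

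*(c) One more type.* Let $(h,\alpha)$ be the pair given by Proposition 5, and let $\mathsf X$ be a type with least $\alpha_k$. The three-item pattern $\mathsf A+2\mathsf P$ has $\alpha y\le h(m)$, so $\alpha(\mathsf X)\le h(m)/3$.

Add a type $\mathsf Z$ of capacity $b_0-1$, and put $\alpha(\mathsf Z)=h(m)-\alpha(\mathsf X)$. The pair remains valid, because $h(b_0-1)\le0$ and every pattern containing $\mathsf Z$ and a further item has $\alpha y\ge h(m)$.

*(d) The two lists.* Put $\nu_j=L/\omega_j$. For $0\le j<n$, define
$$U_j=\mathsf H_j+\mathsf G_{j+1}+\mu_j\mathsf G'_j+(2-\mu_j)\mathsf G_j,\qquad U'_j=\mathsf H_j+\mathsf G'_{j+1}+2\mathsf G_j .$$
Then $uU_j\in\{0,1\}$, $\ \psi U_j=0$ and $uU'_j=0$.

- The first list has $L$ copies each of $\mathsf A+2\mathsf P$ and $\mathsf A+2\mathsf Q+\mathsf G_0$, then $\nu_{j+1}$ copies of each $U_j$, and one copy of $\mathsf Z+\mathsf X$.
- The second list has $2L$ copies of $\mathsf A+\mathsf P+\mathsf Q+\mathsf E$, then $\nu_{j+1}$ copies of each $U'_j$, and one copy of $\mathsf Z$. In the single copy of $U'_{n-1}$ we replace $\mathsf G'_n$ by $\mathsf G_n+\mathsf X$, which increases its capacity.

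Write $D_j=\mathsf G'_j-\mathsf G_j$. The sum of the second list minus the sum of the first is
$$LD_0+\sum_{j=0}^{n-1}\nu_{j+1}(D_{j+1}-\mu_jD_j)-D_n=0,$$
because $\nu_{j+1}\mu_j=\nu_j$, $\ \nu_0=L$ and $\nu_n=1$. Each list has length $N\le5L$, since $\nu_1+\dots+\nu_n<3L$.

Proposition 4 applies with $p=2L$ and $r=L/8\ge K/\Delta$. It gives a point $(x^B,\bar y)\in R(m,K)$.

*(e) The violation.* Compute $\alpha\bar y$ from the first list, and subtract $3843V$ from every value of $h$ and from the cost $\alpha y$ of every pattern. This gives
$$N\big(\mathbb E\,h(B)-\alpha\bar y\big)\ge(2L-r)(2\Delta+2)-\big[L\Delta+L(2\Delta+2)+3L+(2\Delta+2)\big].$$
Since $r+1\le L/4$, the right side is at least $L(\Delta-3)/2\ge L\Delta/4$. The violation is therefore at least $\Delta/20$. By Proposition 1,
$$\gamma(R(m,K))\ge1+\frac{\Delta/20}{3844\cdot3L\Delta}=1+\frac1{230640\,L}.$$
Finally, $L<16\max\{1,K/\Delta\}$, and $\Delta$ is at least a constant fraction of the original $m$. ■

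### 4.5 The number of distinct coefficients

The last construction offers $2d$ possible repackings but supplies the items for only $d$ of them. A profile with $d$ breakpoints is affected by at most $d$ of the repackings.

**Theorem 6** *There is an absolute constant $c>0$ such that, for $1\le d\le cm$,*
$$\Gamma(m,d,\infty)\ge1+c\min\Big\{\frac1d,\ \frac{\log(m/d)}{d^2}\Big\}.$$
*The instances have $6d+2$ capacity types.*

**Proof.** Put $N=2d$. Let $\Delta_1,\dots,\Delta_N$ be positive integers, chosen in step (d), with sum $S$. Write $W=W(\Delta)$ and
$$a_j=2(\Delta_1+\dots+\Delta_{j-1})+\Delta_j .$$
The intervals $J_j=[a_j-\Delta_j,\,a_j+\Delta_j]$ tile $[0,2S]$. We use Proposition 5 with $b_0+2S=3723S$ customers.

*(a) The types.* For $j\in[N]$, take types $\mathsf A_j,\mathsf P_j,\mathsf Q_j$ with offsets $3a_j+\Delta_j$, $\ -a_j$ and $-a_j-\Delta_j$, respectively. Take also types $\mathsf E$ and $\mathsf G$ with offset 0. All offsets satisfy $|u_k|\le Sw_k$. The patterns
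$$Y_j^-=\mathsf A_j+2\mathsf Q_j+\mathsf G,\qquad Y_j^0=\mathsf A_j+\mathsf P_j+\mathsf Q_j+\mathsf E,\qquad Y_j^+=\mathsf A_j+2\mathsf P_j$$
have weight 61 and offsets $a_j-\Delta_j$, $\ a_j$ and $a_j+\Delta_j$.

*(b) A point of $R(d,\infty)$.* Given $T\subseteq[N]$ with $|T|=d$, form a list containing two copies of $Y_j^0$ for each $j\in T$, and both $Y_j^-$ and $Y_j^+$ for each $j\notin T$. Its average is
$$\bar y=\frac1{2N}\Big(2\sum_j(\mathsf A_j+\mathsf P_j+\mathsf Q_j)+2d\,\mathsf E+d\,\mathsf G\Big),$$
which does not depend on $T$. Let $B=b_0+a_j$, with $j$ uniform on $[N]$.

A profile $h$ with at most $d$ positive slopes has at most $d$ breakpoints. Choose $T$ so that $h$ is linear on $b_0+J_j$ for every $j\notin T$. The list then has average $h$-value exactly $\mathbb E\,h(B)$. By Proposition 1, $(x^B,\bar y)\in R(d,\infty)$.

*(c) A violated inequality.* Put
$$\sigma_j^+=2\sum_{i>j}\frac1{\Delta_i},\qquad\sigma_j^-=\sigma_j^++\frac1{\Delta_j}.$$
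Then $\sigma_j^+=\sigma^-_{j+1}+1/\Delta_{j+1}$, and so $\sigma_1^->\sigma_1^+>\sigma_2^->\dots>\sigma_N^+=0$.

Let $\eta$ be continuous, vanish on $[2S,\infty)$, and have slopes $\sigma_j^-$ and $\sigma_j^+$ on the left and right halves of $J_j$. Then
$$\eta(a_j)=\tfrac12\big(\eta(a_j-\Delta_j)+\eta(a_j+\Delta_j)\big)+\tfrac12 . \tag{10}$$
Define $\phi(\mathsf G)=0$, $\ \phi(\mathsf E)=1/2$, and
$$\phi(\mathsf Q_j)=2\sum_{i>j}\Delta_i\sigma_i^-,\qquad\phi(\mathsf P_j)=\phi(\mathsf Q_j)+\tfrac12\Delta_j(\sigma_j^-+\sigma_j^+),$$
$$\phi(\mathsf A_j)=\eta(a_j-\Delta_j)-2\phi(\mathsf Q_j).$$
Each of $Y_j^-,Y_j^0,Y_j^+$ satisfies $\phi Y=\eta(uY)$.

Since $\sum_j\Delta_j\sigma_j^-\le2W$, we have $-4W\le\eta\le0$ and $\phi(\mathsf A_j)\ge-12W$. The other entries of $\phi$ are nonnegative, so we may take $V=W$.

To verify (8), write $\chi=\phi-\sigma u$ for a real number $\sigma$. Direct substitution gives
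$$\chi(\mathsf P_i)-\chi(\mathsf P_{i+1})=(\Delta_i+\Delta_{i+1})(\sigma_i^+-\sigma),$$
$$\chi(\mathsf Q_i)-\chi(\mathsf Q_{i+1})=2\Delta_{i+1}(\sigma^-_{i+1}-\sigma).$$
Hence, if $\sigma\in[\sigma_j^+,\sigma_j^-]$, both $\chi(\mathsf P_i)$ and $\chi(\mathsf Q_i)$ are minimized at $i=j$.

Let $y$ have weight 61 and $uy\ge0$, and let $\mathsf A_j$ be its item of kind $\mathsf A$. Obtain $y'$ by changing the indices of its $\mathsf P$ and $\mathsf Q$ items to $j$. By (9), $y'$ is one of $Y_j^-,Y_j^0,Y_j^+$ and $\mathsf A_j+2\mathsf Q_j+2\mathsf E$. In each case $uy'\in J_j$ and $\phi y'\ge\eta(uy')$.

Choose a supergradient $\sigma\in[\sigma_j^+,\sigma_j^-]$ of $\eta$ at $uy'$. Then
$$\phi y\ge\phi y'+\sigma(uy-uy')\ge\eta(uy')+\sigma(uy-uy')\ge\eta(uy),$$
which is (8).

By (10), the point $(x^B,\bar y)$ violates the inequality of Proposition 5 by $(N-d)/(2N)=1/4$. Thus
$$\gamma(R(d,\infty))\ge1+\frac1{15376\,W}.$$

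*(d) The choice of $\Delta$.* Assume $m\ge7446d$, and put
$$q=1+\Big\lfloor\log\frac m{7446d}\Big\rfloor,\qquad n=\lceil N/q\rceil,\qquad\Delta_j=2^{\lfloor(j-1)/n\rfloor}.$$
Then $\Delta_j\le2^{q-1}$, so $3723S\le m$. For each $j$ we have $\sum_{i\ge j}\Delta_j/\Delta_i\le2n$, and therefore $W\le2nN\le4d+8d^2/q$. Since $\log(m/d)\le14q$, the theorem follows. ■

**Theorem 7** *There is an absolute constant $c>0$ such that (2) holds, with absolute implied constants, for all integers $1\le d\le cm$ and $1\le K\le2^{cm}$.*

**Proof.** The upper bound follows from Theorems 1 and 2, together with $\Gamma(m,d,K)\le\Gamma(m,1,1)\le3/2$. The relaxation $R(d,K)$ contains both $R(m,K)$ and $R(d,\infty)$, so Theorems 5 and 6 give the lower bound. ■

## 5 Conclusions

In the worst case over all capacity vectors, augmenting knapsack-cover facets does not improve on coefficient reduction, while augmenting arbitrary valid inequalities does. Neither brings the gap close to 1. For $K\le2^{cm}$, the worst-case gap of $R(m,K)$ tends to 1 as $m\to\infty$ exactly when $K/m\to\infty$.

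Theorem 7 also holds for the usual integrality gap of objectives $\sum_i\pi_i(1-x_i)+\alpha y$ with $\pi,\alpha\ge0$. That ratio is at most $\gamma(R)$, and its worst case is at least the quantity $1+\delta/h(m)$ used in Theorems 5 and 6.

We have not optimized the constants in those two theorems, and they are very small. Three questions remain. The worst-case gap of all AKC inequalities lies between $20/19$ and $3/2$, and we do not know its value. For fixed $t\ge2$, we do not know whether the bound $2-1/t$ in Theorem 3 is sharp. Finally, our lower bounds apply in particular to families of facets, but our upper bounds use inequalities that need not be facets. It would be interesting to know whether facets with the same restrictions achieve (2).
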